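# The effective depth of hypercomplex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad recently characterized universal approximation by split-activation networks over a finite-dimensional real algebra. Over an associative non-Frobenius algebra with identity, one hidden layer is never universal, but two are universal in almost every basis. We show that, for ReLU networks, the obstruction persists at every depth as a lower bound on width. For every algebra, basis and number $k$ of hidden layers, we read off from the multiplication table an *effective depth* $\rho(k)$. Real ReLU networks with $m\ge1$ hidden layers can be reproduced exactly on compact sets, with linear overhead in width, when $m\le\rho(k)$. When $m>\rho(k)$, some real network with $n$ algebra-valued inputs, width $O(n)$ and bounded Lipschitz constant requires width $2^{\Omega(n)}$ to be approximated within $2^{-n}$ on the unit ball, whatever the weights. An associative algebra with identity has a basis with $\rho(k)=k$ if and only if it is a Frobenius algebra. Otherwise it loses exactly one layer in almost every basis, and almost every pair of bases gives architectures that are exponentially hard for each other in this sense. When $k\ge2$ and $\rho(k)\le1$, we also prove a lower bound at constant mean-square error for every Lipschitz activation: on an explicit smooth target, the width or the weights must be $n^{\Omega(n)}$. Implied constants depend on the algebra, basis, depth and activation.

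**Mathematics Subject Classification (2020).** Primary 68T07; Secondary 16L60, 41A63, 68Q17.

**Keywords.** Depth separation, Frobenius algebra, Hypercomplex-valued neural network, ReLU network, Width lower bound.

## 1. Introduction

In a hypercomplex-valued network, signals and weights belong to a finite-dimensional real algebra, and a real activation acts on the coordinates in a chosen basis. Such a network is a real network with structured weight matrices. Universal approximation theorems say when this structure costs nothing at unlimited width. They do not say whether it can make a small real network prohibitively expensive to reproduce.

Consider $\mathbb R[x,y]/(x,y)^2$, two inputs $a_l+b_lx+c_ly$, and the target
$$\max\{0,\ b_1-c_1,\ b_2-c_2\}\cdot 1 .$$
ReLU networks with two hidden layers are universal in both of the bases $(1,1+x,1-y)$ and $(1,1+x,1+y)$. In the first basis, two units per layer compute the target on the unit ball. In the second, no width suffices. Adding layers does not reconcile the two bases: at every depth, each computes with linear width a function that the other computes only with exponential width, if at all (Example 6.1).

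Universality was proved for quaternions by Arena et al. [1997] and for algebras with non-degenerate coordinate forms by Valle et al. [2024]. Saad [2026] found the exact criterion for every algebra, basis and depth. Among associative algebras with identity, only Frobenius algebras can be universal with one hidden layer, whereas all are universal with two hidden layers in almost every basis [Saad, 2026, Theorem 4.4 and Corollary 5.6]. The lower bounds in that paper concern non-universal classes, and its fourth open problem asks how quantitative approximation depends on the algebra.

For real networks, exponential depth separations are due to Eldan and Shamir [2016], Telgarsky [2016] and Daniely [2017]. Safran [2026b] recently obtained an exponential hierarchy between adjacent depths of ReLU networks. These theorems compare different depths. Our question concerns a real and a hypercomplex network of the *same* depth, both drawn from universal classes. How many real layers are $k$ hypercomplex layers worth?

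The answer rests on a local argument. A coordinate that is insensitive to some input direction can bend only along hyperplanes parallel to that direction. We place the bends of the target along a subspace transverse to all such hyperplanes. Near a suitable point of that subspace, the insensitive coordinates are all affine, and the layers made of them drop out. We prove the following, with the algebra, basis and depth fixed and the number $n$ of inputs growing.

- For any algebra, associative or not, ReLU networks of depth $k$ reproduce real ReLU networks of depth $1\le m\le\rho(k)$ on compact sets with linear overhead. For $m>\rho(k)$, uniform error $2^{-n}$ can require exponential width, with no restriction on the weights (Theorems 4.1 and 4.3, Corollary 4.4).
- An associative algebra with identity has a basis with $\rho(k)=k$ exactly when it is Frobenius (Corollary 4.5). Thus Saad's characterization at depth one extends to every depth.
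- For bases of such an algebra that consist of units, a containment relation between left ideals decides which ReLU architectures simulate which (Theorem 4.6).
- ReLU networks of depth $k$ represent all continuous piecewise-linear maps on compact sets exactly when $\rho(k)\ge2$ (Theorem 5.1). Sufficiency uses a theorem of Brunck et al. [2026].
- If $k\ge2$ and $\rho(k)\le1$, networks with any fixed Lipschitz activation and with width and weights $n^{o(n)}$ do asymptotically no better in mean square than the zero function on an explicit smooth target. Real ReLU networks with two hidden layers approximate this target with polynomial width and weights (Theorem 5.2).

Section 2 defines the effective depth, and Section 3 proves three lemmas. Section 4 treats ReLU networks of arbitrary depth, and Section 5 treats effective depth one. Section 6 gives examples, and Section 7 lists open problems.

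## 2. Algebras, networks, and effective depth

An *algebra* is a real vector space $\mathcal A$ of dimension $1\le d<\infty$ with a bilinear product. Fix a basis $\mathcal E=(e_1,\dots,e_d)$ with dual basis $(e_j^*)$. Fix also a Euclidean norm $|\cdot|$ on $\mathcal A$, which induces norms on $\mathcal A^*$ and $\mathcal A^n$. We write $B(x,r)$ for closed balls and $B_n$ for the unit ball of $\mathcal A^n$. Constants may depend on the algebra, the bases, the norm, the depths and the activation, but never on $n$, the width or the weights.

For $\sigma\colon\mathbb R\to\mathbb R$, put $\sigma_{\mathcal E}(\sum_j x_je_j)=\sum_j\sigma(x_j)e_j$. As in Saad [2026], a *depth-$k$ $\mathcal A$-network* is a map $F\colon\mathcal A^n\to\mathcal A$ given by
$$x^{(0)}=x,\qquad x^{(\ell)}=\sigma_{\mathcal E}(W_\ell x^{(\ell-1)}+b_\ell)\quad(1\le\ell\le k),\qquad F(x)=W_{k+1}x^{(k)}.$$
All weights and biases lie in $\mathcal A$, and weights multiply from the left. Depth always counts hidden layers. The *width* is the largest number of $\mathcal A$-valued units in a hidden layer. A *gate of type* $(\ell,j)$ is the $j$-th coordinate of a unit in layer $\ell$.

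A *real network* of depth $m\ge0$ alternates $m+1$ arbitrary real affine maps with $m$ layers of the ReLU $s\mapsto\max\{0,s\}$. We write $\mathcal R_m$ for the class of real networks $\mathcal A^n\to\mathcal A$ of depth $m$. We write $\mathcal N_k$, or $\mathcal N_k(\mathcal E)$, for the class of depth-$k$ $\mathcal A$-networks with the ReLU activation.

We use two notions from Saad [2026]. The *support digraph* on $\{1,\dots,d\}$ has an edge $i\to j$ when $e_j^*(\mathcal Ae_i)\ne0$. The *blind subspaces* are
$$N_j=N_j^{(1)}=\{x:e_j^*(\mathcal Ax)=0\},\qquad N_j^{(\ell+1)}=\bigcap_{i\to j}N_i^{(\ell)},$$
where an empty intersection is $\mathcal A$. Their annihilators $V_j^{(\ell)}\subseteq\mathcal A^*$ satisfy
$$V_j^{(1)}=\{x\mapsto e_j^*(wx):w\in\mathcal A\},\qquad V_j^{(\ell+1)}=\sum_{i\to j}V_i^{(\ell)}.\tag{2.1}$$
The pre-activation of a gate of type $(\ell+1,j)$ has the form
$$z=b+\sum_r\sum_{i\to j}e_j^*(w_re_i)\,\sigma(z_{r,i}),\tag{2.2}$$
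where $z_{r,i}$ is the pre-activation of a gate of type $(\ell,i)$. By induction, for any activation,
$$\text{a pre-activation of type }(\ell,j)\text{ is invariant under translation by }(N_j^{(\ell)})^n.\tag{2.3}$$

Put $S_\ell=\{j:N_j^{(\ell)}=0\}$, and let $\Gamma(J)$ be the set of out-neighbors of a vertex set $J$. Then $\Gamma(S_\ell)\subseteq S_{\ell+1}$. Call $J$ *generating* if $\sum_{j\in J}\mathcal Ae_j=\mathcal A$.

**Definition 2.1.** The *effective depth* $\rho(k)$ is the largest $m\in\{1,\dots,k\}$ for which
$$\Gamma^{m-1}(S_{k-m+1})\quad\text{is generating}.\tag{2.4}$$
If there is no such $m$, then $\rho(k)=0$.

The sets in (2.4) shrink as $m$ grows, so (2.4) holds for all $1\le m\le\rho(k)$. We recall two results of Saad [2026, Theorems 5.1 and 4.4].

1. For a continuous non-polynomial activation, depth-$k$ networks are universal if and only if $S_k$ is generating. In our notation this says $\rho(k)\ge1$.
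2. Suppose $\mathcal A$ is associative with identity. It is a *Frobenius algebra* if $(w,x)\mapsto\varphi(wx)$ is non-degenerate for some $\varphi\in\mathcal A^*$. In that case $S_1$ is generating for almost every basis. Otherwise $S_1=\emptyset$ for every basis.

**Proposition 2.2.** *Suppose some $S_\ell$ is generating. Let $k_1$ be the least such $\ell$, and let $k_0\le k_1$ be the least $\ell$ with $S_\ell\neq\emptyset$. For $k\ge k_1$,*
$$\rho(k+1)\ge\rho(k)+1,\qquad k-k_1+1\le\rho(k)\le k-k_0+1 .$$
*The last inequality is an equality for $k\ge k_0+k_1$.*

*Proof.* If $J$ is generating, then $\Gamma(J)=\{1,\dots,d\}$, which is generating too. This gives the first inequality, and the second follows from $\rho(k_1)\ge1$. The third holds because (2.4) requires $S_{k-m+1}\ne\emptyset$.

By induction on $\ell$, if $e_i\notin N_j^{(\ell)}$ then there is a walk of length $\ell$ from $i$ to $j$. Hence $\Gamma^{k_1}(S_{k_0})\supseteq S_{k_1}$, so $\rho(k_0+k_1)\ge k_1+1$. This is the claimed equality at $k=k_0+k_1$, and the first inequality extends it to larger $k$. ∎

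Fix $k$. For $t\in\mathcal A^*$, put $T_k=\{j:t(\mathcal Ae_j)\ne0\}$, and for $1\le\ell<k$ let $T_\ell$ be the set of in-neighbors of $T_{\ell+1}$. Call a gate of type $(\ell,i)$ *relevant* if $i\in T_\ell$. By (2.2), $t\circ F$ is computed from the relevant gates alone.

For $0\le h\le k$, we say that $\xi\in\mathcal A^*$ is *hidden from $t$ for $h$ layers* if
$$\xi(N_i^{(\ell)})\ne0\qquad\text{for all }1\le\ell\le h\text{ and }i\in T_\ell .$$

**Proposition 2.3.** *There are $t,\xi\in\mathcal A^*$ of norm one such that $\xi$ is hidden from $t$ for $k-\rho(k)$ layers.*

*Proof.* Put $m=\rho(k)$ and $h=k-m$. We may assume $h\ge1$. Then $\Gamma^m(S_h)$ is not generating, so some $t$ of norm one has $T_k\cap\Gamma^m(S_h)=\emptyset$.

If $T_\ell$ met $S_\ell$ for some $\ell\le h$, then $T_k$ would meet $\Gamma^{k-\ell}(S_\ell)\subseteq\Gamma^m(S_h)$. So the finitely many subspaces $N_i^{(\ell)}$ with $\ell\le h$ and $i\in T_\ell$ are nonzero. Choose $\xi$ outside their annihilators. ∎

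**Definition 2.4.** Let $\mathcal C$ and $\mathcal C'$ be classes of networks $\mathcal A^n\to\mathcal A$, $n\ge1$.

(a) $\mathcal C$ *simulates* $\mathcal C'$ if there is a constant $C$ such that every $\mathcal C'$-network of width $M$ agrees on any given compact set with a $\mathcal C$-network of width at most $C(n+M)$.

(b) $\mathcal C'$ is *exponentially hard for* $\mathcal C$ if there are $C,c>0$ such that, for all large $n$, some $\mathcal C'$-network $H_n$ has the following properties. Its width is at most $Cn$, it is $C$-Lipschitz on $B_n$, and every $\mathcal C$-network $F$ with $\sup_{B_n}|F-H_n|\le2^{-n}$ has width at least $2^{cn}$.

The two properties exclude each other.

## 3. Three lemmas

The first lemma finds a ball on which a layer of ReLUs is affine. A *plank* is the closed region between two parallel hyperplanes. By the theorem of Bang [1951], finitely many planks that cover a Euclidean ball have total width at least its diameter. We write $P_\Phi$ for the orthogonal projection onto $\Phi$.

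**Lemma 3.1.** *Let $\Phi$ be a subspace of a Euclidean space, and let $x_0\in\Phi$, $r>0$, $0<\gamma\le1$ and $M\ge1$. Consider at most $M$ affine functions $z$, each satisfying $|P_\Phi\nabla z|\ge\gamma|\nabla z|$. Then $B(x_0,r)$ contains a ball of radius $r'=\gamma r/(3M)$, centered in $\Phi$, on which every $\max\{0,z\}$ is affine.*

*Proof.* Discard the constant functions. If none remain, take the center $x_0$. For each remaining $z$, the points of $\Phi$ within distance $r'$ of $\{z=0\}$ form a plank in $\Phi$ of width at most $2r'/\gamma$. The total width is at most $2r/3$, so some point of $\Phi\cap B(x_0,r/2)$ lies in none of these planks. Take it as the center. ∎

For $f\colon\mathbb R^n\to\mathbb R$, define
$$\operatorname{err}_m(f,M)=\inf_g\ \sup_{|y|\le1}|f(y)-g(y)|,$$
where $g$ ranges over real networks $\mathbb R^n\to\mathbb R$ of depth $m$ and width at most $M$.

The second lemma is a depth hierarchy for real networks. As noted above, an exponential hierarchy is due to Safran [2026b], and removing a layer by making it locally affine is the strategy of Safran [2026a, 2026b]. We need a version with homogeneous targets and explicit dependence on the error, so we give a proof.

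**Lemma 3.2.** *There is an absolute constant $\kappa\in(0,1]$ with the following property. For $m\ge1$ and $n\ge3^{m-1}$, there is a real network $f_{m,n}\colon\mathbb R^n\to[0,\infty)$ of depth $m$ and width at most $2n$ that is positively homogeneous, is $2^{(m-1)/2}$-Lipschitz, and satisfies*
$$\operatorname{err}_{m-1}(f_{m,n},M)\ge\frac12\Big(\frac{\kappa}{117\,nM}\Big)^{m-1}\qquad\text{for }1\le M<2^{\kappa^2n/(8\cdot3^{m-1})}.$$

*Proof.* By the theorem of Kashin [1977], there is $\kappa\in(0,1]$ such that, for every $q\ge1$, some $2q\times q$ matrix $U_q$ with orthonormal columns satisfies $\|U_qb\|_1\ge\kappa\sqrt q\,|b|$ for all $b\in\mathbb R^q$.

Put $p=\lfloor n/3^{m-1}\rfloor$, so that $M<2^{\kappa^2p/4}$. Define $f_1(y)=|y_1|$ on $\mathbb R^p$. Given $f_j$ on $\mathbb R^q$, where $q=3^{j-1}p$, define
$$f_{j+1}(x,y)=f_j\big(y+U_q^{\mathsf T}\operatorname{abs}(x)\big),\qquad x\in\mathbb R^{2q},\ y\in\mathbb R^q,$$
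with $\operatorname{abs}$ acting coordinatewise. The inner map is positively homogeneous and $\sqrt2$-Lipschitz, and one layer of $6q$ ReLUs computes it. Let $f_{m,n}$ be $f_m$ with unused variables added.

We have $\operatorname{err}_0(f_1,M)\ge1/2$, by evaluating at $y_1=-1,0,1$. It remains to prove, for $1\le j<m$, that
$$\operatorname{err}_j(f_{j+1},M)\ge\frac{\kappa}{117\,qM}\operatorname{err}_{j-1}(f_j,M).\tag{3.1}$$

Write $U=U_q$, and let $g$ have depth $j$ and width at most $M$. Consider a first-layer weight vector $(a,b)\in\mathbb R^{2q}\times\mathbb R^q$ of $g$ with $b\ne0$. Let $L$ be the set of indices $l$ with $|(Ub)_l|\ge\kappa|b|/(4\sqrt q)$. The other indices contribute at most $\kappa\sqrt q\,|b|/2$ to $\|Ub\|_1$, so Cauchy–Schwarz gives $|L|\ge\kappa^2q/4$.

Choose $s\in\{\pm1\}^{2q}$ uniformly at random and put $D=\operatorname{diag}(s)$. For each $l$, at least one of the two values of $s_l$ gives $|a_l-s_l(Ub)_l|\ge|(Ub)_l|$. Therefore
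$$|a-DUb|\ge\frac{\kappa|b|}{4\sqrt q}\tag{3.2}$$
fails with probability at most $2^{-\kappa^2q/4}$. The inequality is trivial when $b=0$. By a union bound, we can fix $s$ so that (3.2) holds for every first-layer neuron.

Let $\Phi=\{(x,y):y+U^{\mathsf T}Dx=0\}$, and put $w=a-DUb$. By (3.2),
$$|(a,b)|\le|w|+2|b|\le9\sqrt q\,|w|/\kappa .$$
The vector $(w,-U^{\mathsf T}Dw)$ lies in $\Phi$, has norm at most $\sqrt2|w|$, and has inner product $|w|^2$ with $(a,b)$. Hence
$$|P_\Phi(a,b)|\ge\frac{|w|}{\sqrt2}\ge\frac{\kappa}{13\sqrt q}\,|(a,b)| .$$

Put $r=1/(3\sqrt q)$. The point $(rs,-rU^{\mathsf T}Ds)$ lies in $\Phi$ and has norm at most $2/3$. The ball of radius $r$ about it lies in the unit ball, and $\operatorname{abs}(x)=Dx$ throughout it. Inside it, Lemma 3.1 gives a ball with center $(x',y')\in\Phi$ and radius $\eta=\kappa/(117qM)$ on which the first layer of $g$ is affine.

For $|v|\le1$ we have $f_{j+1}(x',y'+\eta v)=\eta f_j(v)$. On the same set, $v\mapsto\eta^{-1}g(x',y'+\eta v)$ agrees with a real network of depth $j-1$ and width at most $M$. This proves (3.1). ∎

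The third lemma is a multiplicative form of the finite-difference argument in Saad [2026, Lemma 3.3]. For $n=1$, estimates of this kind are due to Christ et al. [2005]. Passing to many variables through the box norm is the method of Babai et al. [1992] in multiparty communication complexity.

Let $\Omega$ be a probability space, and let $W\colon\Omega^d\to\mathbb C$ be bounded and measurable. The *box norm* of $W$ is defined by
$$\|W\|_\square^{2^d}=\mathbb E_{s^0,s^1\in\Omega^d}\prod_{\epsilon\in\{0,1\}^d}\mathsf C^{\epsilon_1+\dots+\epsilon_d}\,W(s_1^{\epsilon_1},\dots,s_d^{\epsilon_d}),$$
where $\mathsf C$ is complex conjugation. It is multiplicative under tensor products. If $|\psi_j|\le1$ and $\psi_j$ does not depend on $s_j$, then $d$ applications of Cauchy–Schwarz give the standard inequality
$$|\mathbb E\,W\psi_1\cdots\psi_d|\le\|W\|_\square.\tag{3.3}$$

Let $Q$ be the unit ball of $\mathcal A$, and let $\mu_n$ be the uniform probability measure on $Q^n$.

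**Lemma 3.3.** *Let $\xi\in\mathcal A^*$ and $v_1,\dots,v_d\in\mathcal A$ satisfy $\xi(v_j)=1$ for all $j$. There is a constant $C$ such that*
$$\Big|\int\exp\Big(\mathrm i\lambda\sum_{l=1}^n\xi(x_l)^d\Big)\prod_{j=1}^d\varphi_j(x)\,d\mu_n(x)\Big|\le\big(C|\lambda|^{-1/2^{d+1}}\big)^n$$
*for all $n\ge1$, all real $\lambda\ne0$, and all continuous $\varphi_j\colon\mathcal A^n\to\mathbb C$ such that $|\varphi_j|\le1$ and $\varphi_j$ is invariant under translation by $(\mathbb Rv_j)^n$.*

*Proof.* For $a\in\mathcal A$ and $s\in[0,1]^d$, put
$$\omega(a)=\mathbf 1_Q(a)\exp(\mathrm i\lambda\xi(a)^d),\qquad\omega_a(s)=\omega\Big(a+\sum_js_jv_j\Big).$$
The integral in the statement equals $\operatorname{vol}(Q)^{-n}\int_{\mathcal A^n}\prod_l\omega(x_l)\prod_j\varphi_j(x)\,dx$. Translate each $x_l$ by $\sum_js_{jl}v_j$ and average over all $s_{jl}\in[0,1]$. For fixed $x$, the translated $\varphi_j$ does not depend on the block $(s_{jl})_{l\le n}$. By (3.3) with $\Omega=[0,1]^n$ and multiplicativity, the integral has modulus at most
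$$\Big(\operatorname{vol}(Q)^{-1}\int_{\mathcal A}\|\omega_a\|_\square\,da\Big)^n .$$
Since $\omega_a=0$ for $a$ outside a fixed bounded set, it suffices to bound $\|\omega_a\|_\square$ uniformly in $a$.

The product that defines $\|\omega_a\|_\square^{2^d}$ equals
$$\exp\Big(\mathrm i\lambda\,d!\prod_{j=1}^d(s_j^0-s_j^1)\Big)$$
when all $2^d$ points $a+\sum_js_j^{\epsilon_j}v_j$ lie in $Q$, and it is zero otherwise. With the other variables fixed, this condition restricts $s_1^0$ to an interval, because $Q$ is convex. Put $\theta=\lambda\,d!\prod_{j\ge2}(s_j^0-s_j^1)$. The integral over $s_1^0$ has modulus at most $\min\{1,2/|\theta|\}\le(2/|\theta|)^{1/2}$. Since $\int_0^1\!\int_0^1|s-s'|^{-1/2}\,ds\,ds'=8/3$, we obtain
$$\|\omega_a\|_\square^{2^d}\le(8/3)^{d-1}(2/|\lambda|)^{1/2}.$$
Taking $2^d$-th roots completes the proof. ∎

## 4. Deep ReLU networks

In this section $\sigma$ is the ReLU. We begin with the simulation. It switches off unwanted coordinates with large negative biases, a device also used by Valle et al. [2024].

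**Theorem 4.1.** *Let $1\le m\le\rho(k)$, and let $K\subset\mathcal A^n$ be compact. Every network in $\mathcal R_m$ of width $M$ agrees on $K$ with a network in $\mathcal N_k$ of width at most $\max\{d^2n,\ d(M+1)\}$.*

*Proof.* Say that $\varphi\colon K\to\mathbb R$ is *stored at* $(\ell,j)$ if some unit of layer $\ell$ outputs $\varphi(x)e_j$ on $K$. If $z$ is the $j$-th coordinate of a pre-activation in layer $\ell$, we can store $\sigma(z)$ at $(\ell,j)$ by making the other coordinates of the bias sufficiently negative. The following functions $z$ are available.

(i) In the first layer, $z$ may be any affine function whose linear part lies in $(V_j^{(1)})^n$.

(ii) In layer $\ell+1$, $z$ may be a constant plus any linear combination of functions stored at places $(\ell,i)$ with $i\to j$. Indeed, $w\mapsto e_j^*(we_i)$ maps onto $\mathbb R$ for such $i$.

Put $\ell_0=k-m+1$. For each $\ell<\ell_0$, each $j$, each input index $l$, and each $\varphi$ in a fixed basis of $V_j^{(\ell)}$, store $\varphi(x_l)+R$ at $(\ell,j)$. Here $R$ is large enough to make all these functions positive on $K$. This is possible by (i), (ii), (2.1) and induction, and it uses at most $d^2n$ units per layer. If $i\in S_{\ell_0}$, then $V_i^{(\ell_0)}=\mathcal A^*$, so we can store $\sigma(z)$ at $(\ell_0,i)$ for every affine $z\colon\mathcal A^n\to\mathbb R$.

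Absorb the output bias of the real network into one constant neuron in its last hidden layer. Its output is then $\sum_r\varphi_r(x)u_r$, where $u_r\in\mathcal A$ and the $\varphi_r$ are the outputs of that layer.

The set $J=\Gamma^{m-1}(S_{\ell_0})$ is generating. For each $j\in J$, choose a walk $i_1\to\dots\to i_m=j$ with $i_1\in S_{\ell_0}$, and store a copy of the $s$-th real layer at $(\ell_0+s-1,i_s)$ for $1\le s\le m$. This uses at most $d(M+1)$ units per layer and stores every $\varphi_r$ at $(k,j)$ for every $j\in J$. Finally, write $u_r=\sum_{j\in J}\alpha_{rj}e_j$ and take the $\alpha_{rj}$ as output weights. ∎

Each weight in this construction is bounded by a constant times the larger of $1$ and the largest real parameter. Each bias need only offset a linear combination of stored functions or inputs. For fixed $k$, all parameters are therefore polynomially bounded in $n$, $M$, $\sup_K|x|$ and the largest real parameter.

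The converse starts by removing the layers for which a functional $\xi$ is hidden. We write
$$\Xi\colon\mathcal A^n\to\mathbb R^n,\qquad\Xi x=(\xi(x_1),\dots,\xi(x_n)).$$
If $|\xi|=1$, then the adjoint $\Xi^*$ is an isometric embedding and $\Xi\Xi^*$ is the identity.

**Proposition 4.2.** *Let $\xi$ be hidden from $t$ for $h$ layers. There is a constant $\gamma\in(0,1]$ with the following property. For every $F\in\mathcal N_k$ of width at most $M$, there is a ball*
$$B(x^0,\eta)\subseteq B_n,\qquad\Xi x^0=0,\qquad\eta=\Big(\frac{\gamma}{3dM}\Big)^h,$$
*on which $t\circ F$ agrees with a real network of depth $k-h$ and width at most $dM$.*

*Proof.* For $\ell\le h$ and $i\in T_\ell$, choose $v_{\ell,i}\in N_i^{(\ell)}$ with $\xi(v_{\ell,i})=1$. Choose $\gamma\in(0,1]$ such that $1+|v_{\ell,i}|\le1/\gamma$ for all these vectors, and put $\Phi=\ker\Xi$.

Let $v$ be one of the chosen vectors, and let $a\in\mathcal A^n$ be orthogonal to $(\mathbb Rv)^n$. The vector $a'=(a_l-\xi(a_l)v)_l$ lies in $\Phi$. After rescaling $\xi$ at the outset so that $|\xi|=1$, it has norm at most $|a|/\gamma$. Since $\langle a,a'\rangle=|a|^2$, we get
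$$|P_\Phi a|\ge\gamma|a|.\tag{4.1}$$

Starting from $B_n$, we construct nested balls centered in $\Phi$, of radii $(\gamma/(3dM))^\ell$ for $0\le\ell\le h$. On the $\ell$-th ball, all relevant gates of the first $\ell$ layers will have affine outputs.

Suppose the $(\ell-1)$-st ball has been found. By (2.2), the at most $dM$ relevant pre-activations of layer $\ell$ are affine on it. By (2.3), the gradient of one of type $(\ell,i)$ is orthogonal to $(\mathbb Rv_{\ell,i})^n$, so it satisfies (4.1). Lemma 3.1 gives the next ball.

On the last ball, the relevant gates of layers $h+1,\dots,k$ form the required real network. If $h=k$, then $t\circ F$ is affine there. ∎

**Theorem 4.3.** *Let $\xi$ be hidden from $t$ for $h$ layers, where $|\xi|=|t|=1$, and let $u\in\mathcal A$ satisfy $|u|=t(u)=1$. Let $F\in\mathcal N_k$ have width at most $M$ and arbitrary weights.*

*(a) For every continuous positively homogeneous $f\colon\mathbb R^n\to\mathbb R$, with $\gamma$ as in Proposition 4.2,*
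$$\sup_{x\in B_n}|F(x)-f(\Xi x)u|\ge\Big(\frac{\gamma}{3dM}\Big)^h\operatorname{err}_{k-h}(f,dM).$$

*(b) Put $H_n(x)=f_{k-h+1,n}(\Xi x)u$. There are constants $c>0$ and $n_0$ such that, if $n\ge n_0$ and $M\le2^{cn}$, then*
$$\sup_{B_n}|F-H_n|\ge c\,(nM)^{-k}.$$

*Proof.* (a) Take $x^0$ and $\eta$ from Proposition 4.2. For $|y|\le1$, the point $x=x^0+\eta\Xi^*y$ lies in $B(x^0,\eta)$, and $f(\Xi x)=\eta f(y)$. On the unit ball, the function $g(y)=\eta^{-1}t(F(x^0+\eta\Xi^*y))$ agrees with a real network of depth $k-h$ and width at most $dM$. Applying $t$ gives
$$|F(x)-f(\Xi x)u|\ge\eta\,|g(y)-f(y)|.$$

(b) For small $c$ and large $n$, the bound $M\le2^{cn}$ implies $dM<2^{\kappa^2n/(8\cdot3^{k-h})}$. By (a) and Lemma 3.2, the error is at least
$$\frac12\Big(\frac{\gamma}{3dM}\Big)^h\Big(\frac{\kappa}{117\,dnM}\Big)^{k-h}.$$
This is at least $c(nM)^{-k}$ after decreasing $c$. ∎

In (b), a superpolynomially small error forces superpolynomial width, and error $2^{-n}$ forces exponential width. The target $H_n$ is a $2^{k/2}$-Lipschitz real network of depth $k-h+1$ and width at most $2n$.

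**Corollary 4.4.** *Let $\mathcal A$ be any algebra with any basis, and let $k,m\ge1$. If $m\le\rho(k)$, then $\mathcal N_k$ simulates $\mathcal R_m$. If $m>\rho(k)$, then $\mathcal R_m$ is exponentially hard for $\mathcal N_k$.*

*Proof.* The first assertion is Theorem 4.1. For $m=\rho(k)+1$, the second follows from Proposition 2.3 and Theorem 4.3(b). For larger $m$, pass the nonnegative scalar output of $f_{\rho(k)+1,n}$ through further ReLUs, which leave it unchanged. ∎

**Corollary 4.5.** *Let $\mathcal A$ be associative with identity, and let $k\ge1$.*

*(a) If $\mathcal A$ is Frobenius, then in almost every basis $\rho(k)=k$ and $\mathcal N_k$ simulates $\mathcal R_k$.*

*(b) If $\mathcal A$ is not Frobenius, then in every basis $\rho(k)\le k-1$ and $\mathcal R_k$ is exponentially hard for $\mathcal N_k$. In every basis consisting of units, and hence in almost every basis, $\rho(k)=k-1$.*

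*Proof.* (a) Almost every basis has $k_0=k_1=1$ in Proposition 2.2. Apply Corollary 4.4.

(b) Here $S_1=\emptyset$, so $\rho(k)\le k-1$, and Corollary 4.4 applies. If every $e_i$ is a unit, then $\mathcal Ae_i=\mathcal A$ and the support digraph is complete. Thus $N_j^{(2)}=\{x:\mathcal Ax=0\}=0$ for all $j$, and $k_0=k_1=2$. Finally, the non-units form the zero set of a nonzero polynomial, so almost every basis consists of units. ∎

Bases with the same effective depth need not be interchangeable. The next theorem shows that, for bases of units, the set of minimal members among the left ideals $N_1,\dots,N_d$ is a complete invariant for mutual simulation.

**Theorem 4.6.** *Let $\mathcal A$ be associative with identity, and let $k\ge1$. Let $\mathcal E$ and $\mathcal E'$ be bases consisting of units, with first blind subspaces $N_j$ and $N_i'$.*

*(a) If every $N_i'$ contains some $N_j$, then $\mathcal N_k(\mathcal E)$ simulates $\mathcal N_k(\mathcal E')$.*

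*(b) Otherwise $\mathcal N_k(\mathcal E')$ is exponentially hard for $\mathcal N_k(\mathcal E)$.*

*(c) If $\mathcal A$ is not Frobenius, then for almost every pair $(\mathcal E,\mathcal E')$ each class is exponentially hard for the other.*

*Proof.* Consider a real network of depth $k$ in which the linear part of each first-layer neuron lies in one of the spaces $(V_j^{(1)})^n$. For a basis of units, this network agrees on any compact set with a network in $\mathcal N_k$ of the same width. Indeed, rule (i) in the proof of Theorem 4.1 stores the first layer. Rule (ii) stores all later layers, since the digraph is complete. Any output vectors can be obtained because $\mathcal Ae_j=\mathcal A$, and an output bias, if present, costs one extra unit.

(a) View an $\mathcal E'$-network of width $M$ as a real network of width $dM$. By hypothesis, the annihilator $V_i'$ of $N_i'$ lies in some $V_j^{(1)}$ for each $i$. The observation above therefore applies to $\mathcal E$.

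(b) Some $V_i'$ lies in no $V_j^{(1)}$. A real vector space is not a finite union of proper subspaces, so there is $\xi\in V_i'\setminus\bigcup_jV_j^{(1)}$ of norm one. In the basis $\mathcal E$, this $\xi$ is hidden from every $t$ for one layer. Hence Theorem 4.3(b) applies to $H_n(x)=f_{k,n}(\Xi x)u$. The first-layer linear parts of $H_n$ lie in $(V_i')^n$, so $H_n$ agrees on $B_n$ with a network in $\mathcal N_k(\mathcal E')$ of width $O(n)$.

(c) Fix $\mathcal E$. Every $N_j$ is nonzero, so for almost every $\mathcal E'$ the functional $(e_1')^*$ vanishes identically on no $N_j$. Since $\mathcal A$ has an identity, $N_1'\subseteq\ker(e_1')^*$. Thus $N_1'$ contains no $N_j$, and (b) applies. The exceptional pairs form a semialgebraic set, so Fubini's theorem and symmetry complete the proof. ∎

## 5. Networks of effective depth one

Effective depth one is the case of two hidden layers over an associative non-Frobenius algebra with identity, in almost every basis. Here the lower bound can be strengthened in two ways. The first concerns exact representation at unlimited width.

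**Theorem 5.1.** *The following are equivalent.*

*(a) $\rho(k)\ge2$.*

*(b) For every $n$, every continuous piecewise-linear map $\mathcal A^n\to\mathcal A$ with finitely many pieces agrees on each compact set with a network in $\mathcal N_k$.*

*Proof.* Every such map is computed exactly by a real ReLU network with two hidden layers [Brunck et al., 2026; see also Zimmermann, 2026]. So (a) implies (b) by Theorem 4.1.

Suppose $\rho(k)\le1$. By Proposition 2.3, there are $\xi,t,u$ as in Theorem 4.3 with $h=k-1$. Put $f(y)=\max\{0,y_1,y_2\}$, and suppose that a network in $\mathcal N_k$ equals $f(\Xi x)u$ on $B_2$. The proof of Theorem 4.3(a) then gives a real network $g$ of depth one that equals $f$ on the unit disc.

This is known to be impossible [Mukherjee and Basu, 2017; Safran, 2026a]. Indeed, $g(y)-g(-y)$ is linear near the origin, because neurons with nonzero bias are affine there and $\sigma(s)-\sigma(-s)=s$. But $f(y)-f(-y)$ equals $s$ at each of $(s,0)$, $(0,s)$ and $(s,s)$ for $s>0$. ∎

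The second strengthening gives constant error on average, for a smooth target and a general activation. In exchange, the size of the weights enters the bound. The argument is modeled on the threshold-circuit lower bounds of Håstad and Goldmann [1991], with the blind subspaces playing the role of bounded fan-in.

**Theorem 5.2.** *Let $k\ge2$ and $\rho(k)\le1$. There are $\xi\in\mathcal A^*$ and $u\in\mathcal A$ of norm one such that the maps*
$$G_n(x)=\cos\Big(n\sum_{l=1}^n\xi(x_l)^d\Big)u$$
*have the following properties.*

*(a) For $0<\varepsilon<1$, some network in $\mathcal R_2$ of width $O(n^3/\varepsilon)$, with parameters polynomially bounded in $n/\varepsilon$, approximates $G_n$ within $\varepsilon$ on $Q^n$.*

*(b) For every Lipschitz $\sigma\colon\mathbb R\to\mathbb R$, there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $M,B\ge1$. Every depth-$k$ $\mathcal A$-network $F$ with activation $\sigma$, width at most $M$, and all weights and biases of norm at most $B$ satisfies*
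$$\int|F-G_n|^2\,d\mu_n\ge\frac12-C\,n\,(MB)^{k+1}\,n^{-n/2^{d+2}} .$$
*The error of the zero function tends to $1/2$.*

*Proof.* By Proposition 2.3, choose $\xi,t,u$ as in Theorem 4.3 with $h=k-1$.

(a) Interpolate $s^d$ on $[-1,1]$ within $\varepsilon/(2n^2)$, using $O(n^2/\varepsilon)$ equal linear pieces. Applying this to each $\xi(x_l)$ and summing approximates $\sum_l\xi(x_l)^d$ within $\varepsilon/(2n)$, with values in $[-n,n]$. In the second layer, interpolate $\cos(ns)$ on $[-n,n]$ within $\varepsilon/2$, using $O(n^2/\varepsilon)$ equal pieces. All slopes and breakpoints are polynomially bounded.

(b) Write $G_n=g_nu$. For $j\in T_{k-1}$, choose $v_j\in N_j^{(k-1)}$ with $\xi(v_j)=1$. For the other $j$, choose any $v_j$ with $\xi(v_j)=1$.

The function $t\circ F$ is a sum of at most $dM$ terms $\alpha\,\sigma(z)$, where $|\alpha|=O(B)$ and $z$ is a relevant pre-activation of layer $k$. By (2.2) and (2.3),
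$$z=b+z_1+\dots+z_d,$$
where $b$ is constant and $z_j$ is continuous and invariant under $(\mathbb Rv_j)^n$. Apply Lemma 3.3 with $\lambda=\pm n$ and $\varphi_j=\exp(\mathrm i\theta z_j)$. For all large $n$, this gives
$$\Big|\int g_n\exp(\mathrm i\theta z)\,d\mu_n\Big|\le n^{-n/2^{d+2}}\qquad\text{for every }\theta\in\mathbb R.\tag{5.1}$$

Since $|\sigma(s)|=O(1+|s|)$, induction on the layers gives $|z|\le R$ on $Q^n$ for some $R$ with $1\le R=O(nM^{k-1}B^k)$. Extend $\sigma|_{[-R,R]}$ by reflection to a Lipschitz function of period $4R$, with Fourier coefficients $c_\nu$. Then $|c_0|=O(R)$, and Parseval's identity for the derivative gives $\sum_\nu\nu^2|c_\nu|^2=O(R^2)$. By Cauchy–Schwarz, $\sum_\nu|c_\nu|=O(R)$. Expanding each $\sigma(z)$ in this series and using (5.1), we obtain
$$\Big|\int g_n\cdot(t\circ F)\,d\mu_n\Big|=O\big(n(MB)^{k+1}n^{-n/2^{d+2}}\big).$$

Lemma 3.3 with $\lambda=2n$ and all $\varphi_j=1$ gives $\int g_n^2\,d\mu_n=\frac12+O(n^{-n/2^{d+2}})$. The result follows by integrating
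$$|F-G_n|^2\ge(t\circ F-g_n)^2\ge g_n^2-2g_n\cdot(t\circ F).\qquad∎$$

**Remark 5.3.** Reaching any fixed error below $1/2$ thus requires $\max\{M,B\}\ge n^{\Omega(n)}$. For the ReLU and $\rho(k)=1$, this is optimal up to the constant in the exponent.

To see this, extend $\cos(n\sum_ly_l^d)$ from $[-1,1]^n$ periodically by reflection. Its Fejér mean of polynomial order in each variable approximates it to any fixed accuracy. That mean is a sum of $n^{O(n)}$ sinusoidal ridge functions with bounded coefficients and polynomially bounded frequencies. Interpolating each of them gives a real network of depth one with width and parameters $n^{O(n)}$, to which Theorem 4.1 applies.

## 6. Examples

**Example 6.1 (A three-dimensional non-Frobenius algebra).** Let $\mathcal A=\mathbb R[x,y]/(x,y)^2$, with the bases of units $\mathcal E=(1,1+x,1+y)$ and $\mathcal E'=(1,1+x,1-y)$. Their first blind subspaces are
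$$\mathbb R(y-x),\ \mathbb Ry,\ \mathbb Rx\qquad\text{and}\qquad\mathbb R(y+x),\ \mathbb Ry,\ \mathbb Rx .$$
Both bases have $\rho(k)=k-1$. By Theorem 4.6(b), the two ReLU architectures are exponentially hard for each other at every depth.

The functional $\xi(a+bx+cy)=b-c$ is hidden from every $t$ for one layer in $\mathcal E$, but it annihilates $N_1'$. The proof of Theorem 5.1 shows that the target in the introduction has no representation on $B_2$ with two hidden layers in $\mathcal E$. In $\mathcal E'$, the identity $\max\{0,s,s'\}=\sigma(\sigma(s'))+\sigma(\sigma(s)-\sigma(s'))$ gives one of width two.

For this algebra in the basis $\mathcal E$, Saad [2026, Proposition 6.4] exhibits an error floor of $4/9$ of the variance with one hidden layer, which a second layer removes. Theorem 5.2 gives targets on which two hidden layers still have relative mean-square error $1-o(1)$ when the width and weights are $n^{o(n)}$.

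**Example 6.2 (The least universal depth does not determine $\rho$).** Let $\mathcal A=\mathbb R^4$ with the componentwise product. For $\theta\in\{0,1\}$, take the basis dual to
$$(1,1,1,0),\quad(1,-1,-1,0),\quad(\theta,1,-1,1),\quad(\theta,1,-1,-1).$$
In both cases $e_3=\frac14(0,1,-1,2)$ and $e_4=\frac14(0,1,-1,-2)$. The subspace $N_j$ is spanned by the standard idempotents on which $e_j^*$ vanishes.

If $\theta=0$, then $S_1=\emptyset$. Here $e_1=\frac14(2,1,1,0)$ and $e_2=\frac14(2,-1,-1,0)$. Every $e_i$ and every $e_j^*$ has a nonzero second entry, so the digraph is complete and $S_2=\{1,2,3,4\}$. Hence $\rho(k)=k-1$ for all $k$.

If $\theta=1$, then $S_1=\{3,4\}$. This set is not generating, but $\Gamma(S_1)=\{1,2,3,4\}$ is. Hence $\rho(1)=0$ and $\rho(k)=k$ for $k\ge2$.

Both bases first become universal at depth two. The first loses a layer at every depth, while the second loses none from depth two onward.

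**Example 6.3 (Losing $d-2$ layers).** Let $d\ge3$. The algebra of Saad [2026, Example 5.4] has $e_1e_i=e_i$ and $e_2e_i=e_{i+1}$, with indices modulo $d$ and all other products zero. For $\ell\le d-1$, its blind subspaces are
$$N_j^{(\ell)}=\{x:x_{j-\ell}=\dots=x_j=0\}.$$
Thus $k_0=k_1=d-1$, and Proposition 2.2 gives $\rho(k)=k-d+2$ for all $k\ge d-1$. In particular, Theorem 5.2 applies to this universal class with $d-1$ hidden layers.

## 7. Conclusion and open problems

For ReLU networks, the multiplication table determines exactly which real depths can be simulated efficiently. Universality is the statement $\rho(k)\ge1$, and exact representation of all piecewise-linear maps on compact sets is the statement $\rho(k)\ge2$. For associative algebras with identity, the Frobenius property characterizes the existence of a basis with $\rho(k)=k$. The universality of deep networks over non-Frobenius algebras therefore cannot be strengthened to efficient simulation of real networks of the same depth.

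Three questions remain.

1. *Constant error.* When $\rho(k)\ge2$, our exponential bound requires exponentially small error. Does an analogue of Theorem 5.2 hold when $\rho(k)=2$? At larger depths, constant-error lower bounds for well-behaved targets meet barriers from circuit complexity [Vardi et al., 2021].
2. *Smooth activations.* Does $\rho(k)$ govern efficient simulation at every depth for activations such as $\tanh$?
3. *Arbitrary bases.* Theorem 4.6 concerns bases of units. What is the criterion for simulation between two arbitrary bases?

## References

Paolo Arena, Luigi Fortuna, Giovanni Muscato, and Maria Gabriella Xibilia. Multilayer perceptrons to approximate quaternion valued functions. *Neural Networks*, 10(2):335–342, 1997.

László Babai, Noam Nisan, and Márió Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2):204–232, 1992.

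Thøger Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

Florestan Brunck, Christoph Hertrich, Kilian Ruess, Jack Stade, and Amir Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

Michael Christ, Xiaochun Li, Terence Tao, and Christoph Thiele. On multilinear oscillatory integrals, nonsingular and singular. *Duke Mathematical Journal*, 130(2):321–351, 2005.

Amit Daniely. Depth separation for neural networks. In *Conference on Learning Theory*, 2017.

Ronen Eldan and Ohad Shamir. The power of depth for feedforward neural networks. In *Conference on Learning Theory*, 2016.

Johan Håstad and Mikael Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1:113–129, 1991.

Boris S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41(2):334–351, 1977.

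Anirbit Mukherjee and Amitabh Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

Muhammad Saad. An ideal-theoretic characterization of universal approximation for hypercomplex-valued neural networks. Research Square preprint, 2026. doi: 10.21203/rs.3.rs-11790710/v1.

Itay Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026a.

Itay Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026b.

Matus Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

Marcos Eduardo Valle, Wington L. Vital, and Guilherme Vieira. Universal approximation theorem for vector- and hypercomplex-valued neural networks. *Neural Networks*, 180:106632, 2024.

Gal Vardi, Daniel Reichman, Toniann Pitassi, and Ohad Shamir. Size and depth separation in approximating benign functions with neural networks. In *Conference on Learning Theory*, 2021.

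Jakob Paul Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.
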